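# A Sharp Spacing Threshold for Over-the-Air Formation Control with Collision Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epp, Molinari and Raisch combined Over-the-Air (OtA) consensus with artificial potential fields, and suggested that the resulting controller misses its formation only in non-generic situations. This paper shows that, for $n$ agents in $\mathbb R^D$ and any fixed tuning, the target spacing needed to guarantee this has order exactly $n^{2-1/D}$, which is $n^{3/2}$ in the plane. Above this order, almost every formation is achieved with probability one from almost every admissible initial condition, under independent continuous fading on strongly connected graphs. Below it, every well-posed grid formation has a deadlock that no sequence of channel coefficients resolves. On the complete graph, such a deadlock is entered with positive probability from an open set of admissible initial conditions.

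## I. Introduction

OtA consensus lets all agents of a team transmit at once, so that the number of channels needed to agree on the location of a formation is independent of the team size [2], [3]. Epp, Molinari and Raisch [1] added collision avoidance by a repulsive potential. Their analysis leaves open whether the agents stop in the desired formation or in a deadlock. They observed deadlock only in a perfectly symmetric experiment, and random channels removed it. They therefore suggested that deadlock is non-generic, and posed the problem of identifying the cases in which it occurs.

The question goes back to the origins of potential fields [4], [5]. The closest result is by Karagöz, Bozma and Koditschek [6]. They prove almost global convergence for a centralized navigation function for disks, under restrictions on the targets that they describe as conservative. Grover, Liu and Sycara [7] characterize deadlocks of barrier-function controllers as force equilibria, and treat two and three robots in detail. We are not aware of published matching bounds on the spacing that a team needs.

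This paper gives such bounds for the controller of [1], including its switching rule and its fading channel.

- If every group of $N\ge2$ targets has mean radius at least a constant times $N^2$, then the formation is generically achieved (Theorem 1).
- If the targets fill a ball of radius $R$ up to gaps of size $r$, and $R$ is at least a constant times $r^{2D/(2D-1)}$, then there is a robust deadlock (Theorem 2).

For grids, the two conditions meet at spacing $n^{2-1/D}$, up to constant factors. In particular, no spacing and no tuning work for all team sizes. The constants in Theorem 2 are very large, and we make no claim that deadlocks are frequent.

The proof of Theorem 1 tests equilibria by rotating a group of touching agents, an idea that to our knowledge belongs to the line of work of [6]. It then shows that fading expels the system from saddles, in the spirit of [10], although the noise here decays exponentially. For Theorem 2 we jam some of the agents into a truss that is too long to rotate. Since the repulsion has finite stiffness, the truss must also resist buckling. We achieve this with the hierarchical design principle of Farr and Mao [8], and compare stiffness with prestress as in rigidity theory [9].

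Sections II–V fix the notation and the model. Sections VI and VII prove the two theorems, Section VIII applies them, and Section IX concludes.

## II. Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\succeq$ for the semidefinite order. The letters $c$ and $C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. Omitting an agent index denotes the stacked vector.

## III. Preliminaries

Agents $1,\dots,n$ are single integrators with positions $p_i\in\mathbb R^D$, where $D\ge2$. They communicate at times $t_k=kT$. Fix a safety radius $\delta_s>0$, a critical radius $\delta_c>\delta_s$ and a gain $a>0$. An agent is *free* if all other agents are farther than $\delta_c$ from it, and *in danger* otherwise.

A formation is a list $d$ of targets $d_i\in\mathbb R^D$. Its *spacing* is $\min_{i\ne j}|d_i-d_j|$, and it is *well-posed* if the spacing exceeds $\delta_c$. It is *achieved* if all $p_i(t)-d_i$ tend to a common limit.

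**Assumption 1.** The pair potential $\varphi:(\delta_s,\infty)\to\mathbb R_{\ge0}$ is $C^1$, nonincreasing and zero on $[\delta_c,\infty)$. On $(\delta_s,\delta_c]$ it agrees with a function analytic near this interval. As $s\downarrow0$, we have $\varphi''(\delta_s+s)\asymp s^{-\beta-2}$ for some $\beta\ge0$ with
$$\eta:=\frac2D+\frac2{\beta+1}-1>0 .$$

This assumption is in force throughout. The potential of [1],
$$\varphi(l)=\frac{\delta_c(\delta_c-\delta_s)^2}{l-\delta_s}+\frac{l^2}2-\frac{3\delta_c^2}2+\delta_c\delta_s\qquad(l\le\delta_c),$$
has $\beta=1$ and satisfies it in every dimension. Khatib's potential [4] has $\beta=2$ and satisfies it for $D\le5$.

On configurations with all distances above $\delta_s$, define
$$\rho(p)=\sum_{i<j}\varphi(|p_i-p_j|),\qquad V(p;\vartheta)=\frac a2|p-\vartheta|^2+\rho(p),\qquad \Theta(p)=p+\frac1a\nabla\rho(p).$$
A configuration $p$ is a critical point of $V(\cdot\,;\vartheta)$ exactly when $\Theta(p)=\vartheta$. We abbreviate $V(p)=V(p;d)$.

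## IV. Communication Model

At time $t_k$, agent $j$ broadcasts $\mu_j(t_k)\in\mathbb R^D$ and a pilot signal. After normalization, agent $i$ obtains
$$\zeta_i(t_k)=\sum_{j}h_{ij}(k)\mu_j(t_k),\qquad h_{ij}(k)=\frac{\xi_{ij}(k)}{\sum_l\xi_{il}(k)} .$$
Here $\xi_{ij}(k)>0$ if $j=i$ or if the current communication graph has an arc from $j$ to $i$. Otherwise $\xi_{ij}(k)=0$. The matrix $H_k=(h_{ij}(k))$ is row-stochastic.

**Assumption 2.** The graphs form a fixed sequence of strongly connected digraphs. The nonzero $\xi_{ij}(k)$ are independent, with a common density that is positive on some interval $(0,\xi_0)$.

This covers the uniform fading used in [1]. Random graphs that are independent of the fading are covered by conditioning.

## V. Control Strategy

We recall the controller of [1]. Agent $i$ holds a reference $\vartheta_i$, which is constant between updates. An initial condition is *admissible* if all agents are free and $\vartheta(0)=p(0)$.

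### A. Flow Dynamics

For $t\in(t_k,t_{k+1})$,
$$\dot p_i=-\gamma_i(t)\,\nabla_iV(p;\vartheta).$$
The gain is $\gamma_i=1$ if agent $i$ has a neighbor closer than $\delta_c$, or has been free throughout $[t_k,t]$. It is $\gamma_i=1/(a(t_{k+1}-t))$ if the agent is free but was in danger during $[t_k,t]$. The latter is the constant-speed motion of [1] that arrives at $\vartheta_i$ at time $t_{k+1}$.

When the nearest agent is at distance exactly $\delta_c$, we allow any gain between these two values. This is the usual convexification that accounts for sliding. Our results hold for every solution that does not anticipate future fading.

With $\gamma_0=\min\{1,1/(aT)\}$, we have between updates
$$\frac{d}{dt}V(p;\vartheta)\le-\gamma_0|\nabla V(p;\vartheta)|^2. \tag{1}$$
Since $\varphi$ blows up at $\delta_s$, no collision occurs.

### B. Jump Dynamics

A free agent broadcasts $\mu_i=p_i-d_i$, and an agent in danger broadcasts $\mu_i=\vartheta_i-d_i$. The update is $\vartheta_i(t_k^+)=d_i+\zeta_i(t_k)$.

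**Proposition 1** ([1]). *There are diagonal matrices $\Lambda_k$ with diagonal entries in $\{0,e^{-aT}\}$ such that, in each coordinate,*
$$\mu(t_{k+1})=\big[\Lambda_k+(I-\Lambda_k)H_k\big]\mu(t_k). \tag{2}$$

*Proof.* An agent that is free throughout $[t_k,t_{k+1}]$ approaches its reference at rate $a$, which gives the entry $e^{-aT}$. At $t_{k+1}$, any other agent is in danger or is located at its reference. In both cases it broadcasts $\zeta_i(t_k)$. ∎

The Lyapunov argument in [1] concerns references that have already converged. We need the following stronger statement.

**Proposition 2.** *Under Assumption 2, almost surely $\vartheta(t)$ converges to a translate $\vartheta^\infty$ of $d$, and $p(t)$ converges to a critical point of $V(\cdot\,;\vartheta^\infty)$.*

*Proof.* The matrix in (2) is entrywise at least $(1-e^{-aT})H_k$. Suppose all nonzero coefficients in a block of $n-1$ updates lie in $[\xi_0/2,\xi_0]$. By strong connectivity, the product over the block then has all entries at least $c$, so it contracts the diameter of the $\mu_i$ by a fixed factor. Almost surely, a positive fraction of the blocks have this property. Hence $|\vartheta(t)-\vartheta^\infty|\le Ce^{-\kappa t}$ for some $\kappa>0$, with constants that may depend on the realization.

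Put $W(t)=V(p(t);\vartheta(t))$ and $G(t)=|\nabla V(p(t);\vartheta(t))|$. A jump of $\sqrt W$ is at most $\sqrt{a/2}$ times the jump of $\vartheta$. By (1), $p$ stays in a compact set of collision-free configurations, $W$ has a limit $W_\infty$, and
$$\gamma_0\int_t^\infty G^2\le W(t)-W_\infty+Ce^{-\kappa t}.$$

The function $V(\cdot\,;\vartheta^\infty)$ is $C^1$ and subanalytic. The Łojasiewicz inequality [11, Theorem 3.1] and compactness give $\theta\in[1/2,1)$ such that
$$|V(p;\vartheta^\infty)-W_\infty|^\theta\le C|\nabla V(p;\vartheta^\infty)|$$
on that compact set, whenever the left side is small.

Let $y=(G^2+e^{-2\theta\kappa t})^{1/2}$ and $Y(t)=\int_t^\infty y^2$. The last two displays give $Y^\theta\le Cy$ for large $t$. Thus $-\frac d{dt}Y^{1-\theta}\ge cy$, and $\int_0^\infty G<\infty$.

When $\gamma_i=1$, the speed of agent $i$ is at most $G$. At other times it moves straight toward $\vartheta_i$, so $|p_i-\vartheta_i|$ falls by the distance traveled. Since $\vartheta$ has finite total variation, the path of $p$ has finite length. Its limit is critical because $\liminf G=0$. ∎

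## VI. Convergence

**Definition 1.** A formation is *regular* if, at every critical point of $V$, no distance equals $\delta_c$ and the Hessian is invertible.

Almost every formation is regular. Indeed, $\Theta$ is locally Lipschitz, so it maps the null set on which some distance equals $\delta_c$ to a null set. Sard's theorem applies on the complement. A regular formation has at most countably many critical points.

**Theorem 1.** *Suppose that every set $S$ of $N\ge2$ agents, with mean target $\bar d_S$, satisfies*
$$\frac1N\sum_{i\in S}|d_i-\bar d_S|\ \ge\ \frac{\delta_c^2}{3\delta_s}N^2. \tag{3}$$

*(a) The formation $d$ is the only local minimizer of $V$.*

*(b) If $d$ is regular and Assumption 2 holds, then for almost every admissible initial condition the formation is achieved with probability one.*

*Condition (3) holds whenever the spacing is at least $\frac{5\delta_c^2}{3\delta_s}\,n^{2-1/D}$.*

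*Proof.* We begin with the last claim. Let $\Delta$ be the spacing, and let $M$ be the left side of (3). The triangle inequality gives $M\ge\Delta/2$. The open balls of radius $\Delta/2$ about the targets are disjoint, and among sets of given volume a ball centered at $\bar d_S$ minimizes the mean distance to $\bar d_S$. Therefore
$$M\ge\frac{D}{D+1}\,\frac\Delta2\,(N^{1/D}-1)\ge\frac\Delta3(N^{1/D}-1).$$
Together these bounds give $M\ge\Delta N^{1/D}/5$, which proves the claim.

Part (a) follows from the next proposition.

**Proposition 3.** *Under (3), through every critical point $p\ne d$ there is a smooth curve along which $V$ has negative second derivative at $p$.*

*Proof.* Join two agents if their distance is at most $\delta_c$. Since $p\neq d$, this graph has a component $S$ with $N\ge2$ agents. Summing $\Theta(p)_i=d_i$ over $S$ shows that positions and targets in $S$ have the same mean. Take it as the origin. All sums below run over $S$.

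Order $S$ so that every initial segment is connected. The sorted graph distances from the $j$th agent to its predecessors are at most $1,\dots,j-1$. Hence
$$\sum|p_i|^2=\frac1N\sum_{i<j}|p_i-p_j|^2<Ns^2,\qquad s:=\frac{\delta_cN}{\sqrt{12}}\ge\frac{\delta_s}2 .$$

Write $y_{ij}=p_i-p_j$ and $f_{ij}=-\varphi'(|y_{ij}|)/a\ge0$. The matrix
$$Z=\sum d_ip_i^T=\sum p_ip_i^T-\sum_{i<j}f_{ij}\frac{y_{ij}y_{ij}^T}{|y_{ij}|} \tag{4}$$
is symmetric. Moreover, $2\sum_{i<j}f_{ij}\ge\sum|d_i-p_i|\ge\sum|d_i|-Ns$. By (3),
$$\operatorname{tr}Z<Ns^2-\frac{\delta_s}2\Big(\sum|d_i|-Ns\Big)\le2Ns^2-\frac{\delta_s}2\sum|d_i|\le0 .$$

So the two smallest eigenvalues of $Z$ satisfy $z_1+z_2<0$. Rotate $S$ by a small angle $\theta$ in the plane of the corresponding eigenvectors. This leaves $\rho$ unchanged and changes $V$ by $a(1-\cos\theta)(z_1+z_2)$. ∎

Part (b) follows from Propositions 2 and 3, countability, and the next proposition.

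**Proposition 4.** *Let $d$ be regular, and let $p^*$ be a critical point whose Hessian $A^*$ has a negative eigenvalue. Under Assumption 2, for almost every admissible initial condition, the probability of converging to a translate of $p^*$ is zero.*

*Proof.* Let $-\lambda<0$ be the smallest eigenvalue of $A^*$, with unit eigenvector $u$. Fix an agent $i$ with $u_i\ne0$. This agent is in danger at $p^*$, because $A^*$ acts as $aI$ on free agents. Write
$$\zeta_i(t_k)=\mu_i(t_k)+(1-h_{ii}(k))\,b_k,\qquad b_k=\frac{\sum_{j\ne i}\xi_{ij}(k)\mu_j(t_k)}{\sum_{j\ne i}\xi_{ij}(k)}-\mu_i(t_k).$$
Varying $\xi_{ii}(k)$ moves only the reference of agent $i$, in the direction $b_k$.

*Step 1: the direction of the noise.* Fix an eventually constant sequence $(\Lambda_k)$. There are countably many such sequences. By (2), $b_k=\sum_jv_{k,j}\mu_j(0)$, where $v_k\in\mathbb R^n$ depends only on the fading.

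The determinant of the matrix in (2) is a rational function of the coefficients and tends to $1$ as $H_k\to I$. It is thus almost surely nonzero, and so is $v_k$. For fixed fading, take a limit point $v$ of $v_k/|v_k|$. For $\mu(0)$ outside a hyperplane, $\langle u_i,\sum_jv_j\mu_j(0)\rangle\ne0$.

On convergence to a translate of $p^*$, the actual sequence $(\Lambda_k)$ is eventually constant. By Fubini's theorem, for almost every initial condition and almost surely on this event, there is a rational $\sigma>0$ such that
$$|\langle u_i,b_k\rangle|>\sigma|b_k| \tag{5}$$
for infinitely many $k$. Fix $\sigma$.

*Step 2: separation of solutions.* Let $U$ be a convex, translation-invariant neighborhood of $p^*$ on which no distance equals $\delta_c$ and the Hessian is within $\varepsilon$ of $A^*$. While a solution stays in $U$, all gains equal one and $\Lambda_k$ is constant.

Suppose that (5) holds at time $t_k$ and that $H_{k+1},\dots,H_{k+M}$ are within $\varepsilon$ of $I$. We claim that, for suitable $M$ and $\varepsilon$ and with all other coefficients fixed, at most one value of $\xi_{ii}(k)$ keeps $p$ in $U$ for all $t\ge t_k$.

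Assume that two values do. The resulting references of agent $i$ differ by a nonzero multiple $b$ of $b_k$. By (2), every later difference of references is at most $|b|$ per agent. The difference $x$ of the positions satisfies
$$\dot x=-A(t)x+f(t),\qquad x(t_k)=0,\qquad|A(t)-A^*|\le\varepsilon,\qquad|f|\le a\sqrt n\,|b|.$$
Split $x=y+z$, where $y$ is the projection on the eigenspace of $-\lambda$. Let $\omega>0$ be the gap to the next eigenvalue. Then
$$\tfrac d{dt}|y|\ge\lambda|y|-E,\qquad\tfrac d{dt}|z|\le(\lambda-\omega)|z|+E,\qquad E=\varepsilon|x|+a\sqrt n\,|b|.$$
For large $L$ and small $\varepsilon$, the region $\{|y|\ge|z|,\ |y|\ge L|b|\}$ is therefore forward invariant, and $|y|$ grows exponentially in it.

If $\varepsilon=0$, then for $M$ intervals $f$ equals $ab$ in component $i$ and vanishes elsewhere. By (5), at time $t_{k+M}$ we have $|y|\ge c\sigma e^{\lambda MT}|b|$ and $|z|=o(e^{\lambda MT})|b|$ as $M\to\infty$. Choose $M$ so large that $x(t_{k+M})$ lies well inside the region. By continuity, it still lies in the region for small $\varepsilon>0$, so $x$ is unbounded.

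However, solutions in $U$ are bounded: their relative positions are bounded, and their mean tracks the mean reference. This proves the claim.

*Step 3: conclusion.* Let $\mathcal F_k$ be generated by all coefficients up to time $t_k$ except $\xi_{ii}(k)$. Let $E_l$ be the event that $p(t)\in U$ for all $t\ge t_l$.

The condition on $H_{k+1},\dots,H_{k+M}$ has probability at least $c>0$, and $\xi_{ii}(k)$ has no atoms. Thus $\mathbb P(E_l\mid\mathcal F_k)\le1-c$ whenever $k\ge l$ and (5) holds. By Lévy's zero-one law, this conditional probability tends to one almost surely on $E_l$. So, almost surely on $E_l$, (5) holds only finitely often. Comparison with Step 1 finishes the proof. ∎

This proves Theorem 1. ∎

## VII. Stable Deadlocks

**Definition 2.** A formation is *$(R,r)$-filling* if there is a closed ball of radius $R$ all of whose points are within distance $r$ of a target.

No condition is placed on the remaining targets.

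**Theorem 2.** *There is a constant $C_*=C_*(D,a,\varphi)$ with the following property. Let $d$ be well-posed and $(R,r)$-filling, with $r\ge\delta_c$ and*
$$R\ge C_*\,r^{2D/(2D-1)}.$$

*(a) There is a local minimizer $p^\circ$ of $V$, and a neighborhood of the state $(p,\vartheta)=(p^\circ,d)$, from which the formation is not achieved for any sequence of graphs and channel coefficients.*

*(b) If Assumption 2 holds and the graphs are complete, there is a nonempty open set of admissible initial conditions from which, with positive probability, the formation is not achieved.*

*Proof.* Center the ball at the origin. Fix an integer $J\ge\max\{8/\eta,\,D+6\}$, and let $m$ be a large integer. In Subsections A–C, constants depend only on $D$, $a$ and $\varphi$.

### A. The Truss

Consider the lattice $\{x\in\mathbb Z^{D+1}:\sum_lx_l=0\}$. Identify its span with $\mathbb R^D$, scaled so that nearest neighbors are at distance $1$. All other distances are then at least $\sqrt2$. For $D=2$ this is the triangular lattice.

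The *block* is the nearest-neighbor graph on the lattice points with all $x_l\ge-1$. It contains the origin and all its neighbors.

Let $\mathcal T_0$ be a unit simplex of the lattice. To obtain $\mathcal T_{j+1}$, dilate $\mathcal T_j$ by $m$, so that each edge becomes an *axis* of $m$ lattice edges. Translate the block to every lattice point of the axis, and call the union of these blocks a *beam*. The graph $\mathcal T_{j+1}$ is the union of the beams.

The truss is $\mathcal T_J$. It has the following properties.

- It is connected and has $N\asymp m^J$ vertices, each lying in a unit simplex of the graph.
- It contains the sides of the large simplex $m^J\mathcal T_0$.
- Vertices at distance at most $\delta_c/\delta_s+1$ are joined by a path of bounded length.

The last property holds because two axes are either at distance at least $cm$, or share an endpoint and form an angle of at least $60^\circ$.

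Let $w$ be a vector field on the vertices of $\mathcal T_j$. For an edge $e=(z,z')$, put
$$\nabla_ew=w_z-w_{z'},\qquad\epsilon_e(w)=\langle\nabla_ew,\,z-z'\rangle .$$
Norms $\|\cdot\|_q$ are taken over the edges. Let $K(w)$ be the linear part of the affine map that agrees with $w$ at the corners of $m^j\mathcal T_0$.

The truss has diameter of order $m^J$, but it satisfies a Korn inequality with a constant of order only $m$.

**Proposition 5.** *Let $j\le J$ and $q\in\{1,2\}$. If $K(w)$ is symmetric, then $\|\nabla w\|_q\le Cm\|\epsilon(w)\|_q$ on $\mathcal T_j$.*

*Proof.* We first show that a block is infinitesimally rigid. Identify its vertices with the points of $\mathbb N_0^{D+1}$ with coordinate sum $D+1$, and suppose $\epsilon(w)=0$.

For $x\in\mathbb N_0^{D+1}$ with sum $D$, the points $x+e_0,\dots,x+e_D$ form a unit simplex. On it, $w$ is affine with a skew-symmetric linear part $A_x$. For $y\in\mathbb N_0^{D+1}$ with sum $D-1$,
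$$(A_{y+e_i}-A_{y+e_0})(e_l-e_0)=w_{y+e_i+e_l}-w_{y+e_i+e_0}-w_{y+e_0+e_l}+w_{y+2e_0}.$$
The inner product of this vector with $e_s-e_0$ is symmetric in $(i,l)$ and antisymmetric in $(l,s)$, so it vanishes. Hence all $A_x$ coincide.

By finite dimensionality, for arbitrary $w$ every block has a skew-symmetric matrix $A$ such that, on its edges,
$$|\nabla_ew-A(z-z')|\le C\sum_{e'\in\text{block}}|\epsilon_{e'}(w)| .$$

We now use induction on $j$. For $j=0$, a symmetric matrix is determined by its quadratic form on the edges of a simplex.

For the inductive step, define $\tilde w_z=w_{mz}/m$ on $\mathcal T_{j-1}$, so that $K(\tilde w)=K(w)$. For an edge $E$ of $\mathcal T_{j-1}$, the quantities $\nabla_E\tilde w$ and $\epsilon_E(\tilde w)$ are the averages of $\nabla_ew$ and $\epsilon_e(w)$ along its axis. In particular,
$$m\|\epsilon(\tilde w)\|_q^q\le\|\epsilon(w)\|_q^q .$$

Let $s_E$ be the sum of $|\epsilon_e(w)|$ over the beam of $E$. Consecutive blocks share a unit simplex, so the matrices of the blocks of this beam differ by at most $Cs_E$. Let $A_z$ be the matrix of the block at $mz$. For $E=(z,z')$, averaging along the axis gives $\nabla_E\tilde w=A_z(z-z')+O(s_E)$. Since the edges at $z$ span $\mathbb R^D$,
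$$|A_z|\le C\sum_{E\ni z}\big(|\nabla_E\tilde w|+s_E\big).$$
On the $O(m)$ edges of the beam of $E$, we have $|\nabla_ew|\le|A_z|+Cs_E$. Summing, and applying Hölder's inequality to $s_E$, gives
$$\|\nabla w\|_q^q\le Cm\|\nabla\tilde w\|_q^q+Cm^q\|\epsilon(w)\|_q^q .$$
The induction hypothesis bounds the first term by $Cm^q\|\epsilon(w)\|_q^q$. ∎

### B. Assigning the Targets

Put $F=c_0N^2$ and $g=F^{-1/(\beta+1)}$, where the small constant $c_0$ is fixed below. Then
$$-\varphi'(\delta_s+s)\asymp F,\qquad\varphi''(\delta_s+s)\asymp F/g\qquad(g/2\le s\le3g). \tag{6}$$
Let $z_1,\dots,z_N$ be the vertices of the truss. Consider the configurations
$$p_i^0=(\delta_s+g)z_i+g\,u_i,\qquad|u_i|\le\tfrac14 .$$
Lattice neighbors, which we call *contacts*, have distances in $\delta_s+[g/2,3g/2]$. The configuration $p^0$ is an equilibrium for the fictitious targets $d^0=\Theta(p^0)$.

**Proposition 6.** *The $u_i$ can be chosen so that $|d_i^0-d_j^0|\ge cFN^{-1/D}$ for all $i\ne j$.*

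*Proof.* Choose the $u_i$ independently and uniformly. Let $B_{il}$ be the Hessian of $y\mapsto\varphi(|y|)$ at $p_i^0-p_l^0$, which exists almost everywhere. The derivative of $d_i^0-d_j^0$ with respect to $u_i$ is
$$gI+\frac ga\Big(B_{ij}+\sum_{l\ne i}B_{il}\Big).$$
For a contact with unit direction $y$, (6) gives $B_{il}\succeq c(F/g)yy^T-CFI$. The other $B_{il}$ are bounded, and only boundedly many are nonzero. The contacts at $i$ span $\mathbb R^D$, so the derivative is $\succeq cFI$ for large $m$.

The map $u_i\mapsto d_i^0-d_j^0$ is therefore strongly monotone, and
$$\mathbb P\big(|d_i^0-d_j^0|\le s\big)\le C(s/F)^D .$$
Each such event involves boundedly many variables, and shares variables with at most $CN$ other events.

The Lovász local lemma [12, Corollary 5.1.2] states that events of probability at most $\pi$, each mutually independent of all but $\ell$ others, can be avoided simultaneously if $e\pi(\ell+1)\le1$. It applies with $s=cFN^{-1/D}$. ∎

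Translate $p^0$ so that $\sum p_i^0=0$, which gives $\sum d_i^0=0$. Rotate it by an angle $O(g)$ so that $K(p^0)$ is symmetric.

The sides of the large simplex give $\sum p_i^0(p_i^0)^T\succeq cN^3I$, whereas the second sum in (4) is $O(NF)$. We fix $c_0$ so small that
$$cN^3I\preceq Z^0:=\sum d_i^0(p_i^0)^T\preceq CN^3I. \tag{7}$$

Now let $m$ be the smallest integer, above a sufficiently large constant, for which $r\le c_1N^{2-1/D}$. Here $c_1$ is a sufficiently small constant. By taking $C_*$ large, we make $R/N^2$ as large a constant as needed. Note that $|d_i^0|\le CN^2$.

We replace the fictitious targets by actual ones using error diffusion [13]. Process a rooted spanning tree of the truss from the leaves. At vertex $i$, let $y_i$ be the sum of $d_j-d_j^0$ over its proper descendants. Choose a target within distance $r$ of $d_i^0-y_i$, and label it $d_i$.

Inductively, the sum of $d_j-d_j^0$ over every rooted subtree has norm at most $r$. Hence $|y_i|\le Cr$, the required target exists, and $|d_i-d_i^0|\le Cr$. By Proposition 6 and the choice of $c_1$, the chosen targets are distinct.

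Call the corresponding set of agents $S$. Let $\bar d$ be their mean target, and put $\hat d_i=d_i-\bar d$. Since $|\bar d|\le r/N$, the subtree sums of $\hat d-d^0$ are at most $2r$. Those of $p^0$ are at most $CN^2$, and all pair forces are at most $CF$. Summation by parts gives, for every field $w$,
$$|\langle w,\hat d-d^0\rangle|\le2r\|\nabla w\|_1,\qquad|\langle w,d^0\rangle|\le CN^2\|\nabla w\|_1. \tag{8}$$

### C. The Potential Well

Let $V_S\le V$ consist of the terms of $V$ that involve only agents of $S$. For a rotation $Q$, put
$$\Phi(Q)=V_S(\bar d+Qp^0)=\text{const}-a\operatorname{tr}(Q^TZ),\qquad Z=\sum\hat d_i(p_i^0)^T .$$
By (8), $Z=Z^0+O(rN)$. By (7), its polar decomposition $Z=Q_0M$ satisfies $M\succeq cN^3I$ and $|Q_0-I|\le CN^{-1/D}$. Consequently,
$$\Phi(Q)-\Phi(Q_0)=\frac a2\operatorname{tr}\big((Q-Q_0)M(Q-Q_0)^T\big)\ge cN^3|Q-Q_0|^2. \tag{9}$$

If the positions of $S$ satisfy $\det K(p)>0$, write them as
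$$p_i=\bar p+Q(p_i^0+w_i),$$
where $\bar p$ is their mean and $Q$ is the orthogonal polar factor of $K(p)$. Then $\sum w_i=0$ and $K(w)$ is symmetric.

With $\alpha=m^{-3}$, define an open set of collision-free configurations of all $n$ agents by
$$\Omega=\{p:\ \det K(p)>0,\ |Q-Q_0|<\alpha,\ \|\nabla w\|_\infty<\alpha\}.$$
On its closure $K(p)=Q(\delta_sI+O(\alpha))$, so these coordinates remain continuous there. In $\Omega$, every agent of $S$ has a neighbor closer than $\delta_c$. Hence a solution that stays in $\Omega$ does not achieve the formation.

Choose $\delta_1\in(\delta_s,\delta_c)$ such that $\rho(p)+\frac a4|p|^2$ is locally convex wherever all distances exceed $\delta_1$. Such configurations are called *loose*. This choice is possible, independently of $n$, because $\varphi'(\delta_c)=0$, $\varphi''(\delta_c^-)\ge0$, and each agent has boundedly many neighbors.

**Proposition 7.** *For large $m$,*
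$$V\ge\Phi(Q_0)+cFm^{-5}\quad\text{on }\partial\Omega .$$
*There is also $P\in\Omega$ with $V(P)\le\Phi(Q_0)+CFm^{-6}$. In $P$, the agents outside $S$ form a loose configuration and are farther than $\delta_c$ from $S$.*

*Proof.* On the closure of $\Omega$, expanding the square and using $d^0=\Theta(p^0)$ gives
$$V_S(p)=\Phi(Q)+\frac{aN}2|\bar p-\bar d|^2+\frac a2|w|^2+a\langle w,d^0-Q^T\hat d\rangle+\mathcal B, \tag{10}$$
where $\mathcal B=\rho(p^0+w)-\rho(p^0)-\langle\nabla\rho(p^0),w\rangle$.

The choice of $J$ gives
$$g\le N^{1-2/D}g\le CN^{-\eta}\le Cm^{-8}. \tag{11}$$
Let $x_e$ be the change in the length of edge $e$ from $p^0$ to $p^0+w$. Then $|x_e|\le\alpha$ and $x_e=\epsilon_e(w)+O(\alpha|\nabla_ew|)$. Since $m\alpha\to0$, Proposition 5 yields
$$\|\nabla w\|_q\le Cm\|x\|_q\qquad(q=1,2).$$
In particular,
$$X:=\sum_e\frac{x_e^2}{g+|x_e|}\ \ge\ \frac{\|x\|_2^2}{2\alpha}\ \ge\ cm\|\nabla w\|_2^2. \tag{12}$$

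*The term $\mathcal B$.* We bound it pair by pair. Consider a contact $(i,j)$ whose length changes from $l$ to $l+x$. The function $\varphi$ is convex near $\delta_s$, and $\varphi''\ge cF/g$ on $(\delta_s,\delta_s+3g]$. Therefore
$$\varphi(l+x)-\varphi(l)-\varphi'(l)x\ge\frac{cFx^2}{g+|x|}.$$
Replacing $x$ by its linearization in the term $\varphi'(l)x$ costs at most $CF|w_i-w_j|^2$.

Any other pair closer than $\delta_c$ in $p^0$ contributes at least $-C|w_i-w_j|^2$. The remaining pairs contribute nonnegative amounts. Nearby vertices are joined by short paths, so (12) gives, for large $m$,
$$\mathcal B\ge cFX-CF\|\nabla w\|_2^2\ge c_2FX .$$

*The linear term.* By (8), the inner product term in (10) has modulus at most $F\sigma\|x\|_1$, where
$$\sigma=Cm\big(N^{-1/D}+|Q-Q_0|\big).$$
For large $m$ we have $\sigma\le c_2/4$. Treating $|x|\ge g$ and $|x|\le g$ separately gives
$$\sigma|x|\le\frac{c_2}2\,\frac{x^2}{g+|x|}+C\sigma^2g .$$
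So this term uses up at most half of $c_2FX$, together with a remainder that by (11) is at most
$$CFNg\sigma^2\le CFm^{-6}+CN^3m^{-6}|Q-Q_0|^2 .$$

Combining these bounds with (9), (10) and (12),
$$V-\Phi(Q_0)\ge cN^3|Q-Q_0|^2+cFm\|\nabla w\|_\infty^2-CFm^{-6}.$$
On $\partial\Omega$, one of the two norms equals $m^{-3}$. This proves the first claim.

*The point $P$.* Put $P_i=\bar d+Q_0p_i^0$ for $i\in S$. The other targets may lie in the way of the truss, so we must make room.

In lattice coordinates, the hyperplanes $x_l\in m\mathbb Z$ contain all axes. They cut space into convex cells with diameter and inradius of order $m$. Carry these cells along with the similarity that places the truss. Every $P_i$ with $i\in S$ is then within a bounded distance of the cell walls. Mark the $O(N)$ cells that come within $\delta_c$ of one of these points.

Place each remaining agent at its target and assign it to a cell containing it. In each marked cell, contract the positions of its agents toward the barycenter by a factor $1-C/m$. For suitable $C$, these agents are now farther than $\delta_c$ from $S$ and from the agents of other cells. Their mutual distances exceed $(1-C/m)\delta_c>\delta_1$.

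By well-posedness, $O(Nm^D)$ agents have moved, each by a bounded distance. Hence $V(P)-\Phi(Q_0)\le CNm^D\le CFm^{-6}$, since $J\ge D+6$. ∎

### D. Trapping

From now on the formation is fixed, and constants may depend on it. By Proposition 7, $V$ attains its minimum over $\Omega$ at an interior point $p^\circ$. The Łojasiewicz inequality shows that $V$ has finitely many critical values on each compact set. Choose a regular value $v$ with
$$V(P)<v<\inf_{\partial\Omega}V .$$

**Proposition 8.** *There is $\varepsilon>0$ with the following property. If $p(t_k)\in\Omega$, $V(p(t_k))\le v$ and all $|\zeta_i(t_k)|\le\varepsilon$, then $p$ stays in $\Omega$ on $[t_k,t_{k+1}]$ and $V(p(t_{k+1}))\le v$.*

*Proof.* On the compact set $\{V\le v+1\}$, the functions $V$ and $V(\cdot\,;\vartheta)$ differ by at most $C\varepsilon$, and so do their gradients. By (1), $V\le v+2C\varepsilon$ throughout the interval. So $p$ stays in $\Omega$ for small $\varepsilon$.

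If $V(p(t_{k+1}))>v$, then also $V\ge v-2C\varepsilon$ throughout. Since $v$ is regular, $|\nabla V(p;\vartheta)|\ge c$ on the whole interval. By (1), $V$ then decreases by at least $\gamma_0c^2T-2C\varepsilon>0$, a contradiction. ∎

By (2), all future values of $\mu_i$ and $\zeta_i$ lie in the convex hull of the current broadcasts. So the solution stays in $\Omega$ forever, for all graphs and coefficients, once at some update
$$p\in\Omega,\qquad V(p)\le v,\qquad\max_i|\mu_i|\le\varepsilon. \tag{13}$$

Condition (13) holds near the state $(p^\circ,d)$. Indeed, an agent that is free at configurations arbitrarily close to $p^\circ$ feels no repulsion at $p^\circ$, so $p_i^\circ=d_i$. This proves (a).

### E. Entering the Deadlock

On the complete graph, $H_k$ lies within any given tolerance of any prescribed stochastic matrix with a probability that is bounded below uniformly in that matrix. For finitely many steps, we may therefore prescribe each $\zeta_i$ anywhere in the convex hull of the current broadcasts, up to an arbitrarily small error. It suffices to reach (13) by a finite plan that tolerates small errors.

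We use two facts about a group of agents that stays farther than $\delta_c$ from all others.

*(i) A compact path of loose configurations can be followed to any accuracy.* Near a loose configuration $q$, the function $V(\cdot\,;\Theta(q))$ is strongly convex with its minimum at $q$. By (1), a solution starting near $q$ stays near $q$, and its excess energy shrinks by a fixed factor in each interval. A small change of $q$ or of the reference changes this excess only slightly. So it suffices to advance $q$ in small steps.

*(ii) The same holds, from a sufficiently accurate start, for a compact path on which every agent has a neighbor closer than $\delta_c$.* Near a point $q$ of the path, all gains equal one. The flow $\Psi_t(p,\vartheta)$ is therefore unique and continuous.

Let $\vartheta$ lie on a small sphere about $\Theta(q)$. Then $q$ is not an equilibrium, so (1) gives $\Psi_t(q,\vartheta)\ne q$ for $0<t\le T$. Moreover,
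$$\frac{\Psi_t(q,\vartheta)-q}t\to a(\vartheta-\Theta(q))\qquad(t\downarrow0).$$
Hence $\vartheta\mapsto\Psi_T(q,\vartheta)$ has Brouwer degree one at $q$ on the enclosed ball.

The degree persists under small perturbations. So any point near $q$ can be steered to any other point near $q$ in one interval, along a trajectory that stays close to $q$. By compactness, every sufficiently fine subdivision of the path can be followed exactly. Continuity of the flow gives tolerance to small errors.

We now describe the plan. Call an agent *inner* if $|P_i|\le R/2$, and *outer* otherwise. The set $S$ and all displaced agents lie within distance $CN$ of the origin, so they are inner. The outer agents satisfy $P_j=d_j$. By the filling property, the convex hull of their targets contains a neighborhood of the origin.

Start the inner agents at $s_0P_i$, with $s_0=\delta_c/\delta_s$. Start the outer agents at $Ld_j$, with $L$ large. This initial condition is admissible.

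*Phase 1.* The outer agents receive $\zeta_j=\mu_j$ and remain in place. The inner agents follow $sP$ as $s$ decreases from $s_0$ to $1$.

Fact (i) applies throughout to the inner agents outside $S$. For $S$, use (i) while $s\ge(\delta_1+\delta_c)/(2\delta_s)$, and (ii) afterwards. Then hold the references at $\Theta(P)$ until, by (2), every inner $\mu_i$ is close to $\Theta(P)_i-d_i$.

The required $\zeta_i$ are bounded independently of the accuracy. For large $L$, they lie in the interior of the convex hull of the outer broadcasts $(L-1)d_j$.

*Phase 2.* The inner agents receive $\zeta_i=\mu_i$. Their references stay close to $\Theta(P)$, so they remain close to $P$ for any prescribed finite time.

The outer agents receive $\zeta_j=0$, which is in the convex hull of their broadcasts. They move along $s(t)d_j$, with $s(t)\downarrow1$. They remain free, because $|P_i|\le|d_j|$ implies
$$|sd_j-P_i|\ge|d_j-P_i|>\delta_c$$
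for inner $i$ and $s\ge1$. After finitely many steps, $p\in\Omega$ and $V(p)<v$.

*Phase 3.* All agents receive $\zeta_i=0$. In the first step this value is available from the outer broadcasts. Afterwards it is available from the agents of $S$, which broadcast their references. Proposition 8 preserves the first two conditions in (13), and (2) gives the third after finitely many steps.

Choose $L$ first. Then choose the durations and accuracies of the stages in reverse order. Finally, choose the tolerances for the matrices $H_k$ and for the initial condition. This proves (b), and with it Theorem 2. ∎

## VIII. Examples

The two theorems match for grid formations.

**Corollary 1.** *Consider a cubic grid in $\mathbb R^D$ with $n^{1/D}$ points per side and mesh $\Delta>\delta_c$. Let $d$ be a well-posed formation obtained by moving each point by at most $\Delta/4$.*

1. *If $\Delta\ge4(\delta_c^2/\delta_s)\,n^{2-1/D}$, then the conclusions of Theorem 1 hold, with part (b) applying to almost every such $d$.*
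2. *If $\Delta\le c\,n^{2-1/D}$, where $c=c(D,a,\varphi)>0$, then the conclusions of Theorem 2 hold for every such $d$.*

*Proof.* The spacing is at least $\Delta/2$, which gives the first claim. The formation is $(R,r)$-filling with $R=(n^{1/D}-1)\Delta/2$ and $r=\sqrt D\,\Delta$. The hypothesis of Theorem 2 thus follows from $n^{1/D}\ge C\Delta^{1/(2D-1)}$. ∎

The deadlocks therefore occur for open sets of formations and initial conditions, and require no symmetry.

For a particular shape, (3) can be checked directly. Take the radii $\delta_s=4$ and $\delta_c=8$ of [1], and a regular hexagon with side $\Delta$. The left side of (3) is at least $\Delta/2$ for $N\le4$, at least $4\Delta/5$ for $N=5$, and equal to $\Delta$ for $N=6$. Hence, for $\Delta\ge192$, there is no undesired local minimum for any gain.

## IX. Conclusion

For the controller of [1], a spacing of order $n^{2-1/D}$ guarantees that deadlock is non-generic, and no smaller order does. The exponent is the same for every gain and for every potential satisfying Assumption 1. Fading removes the saddles that symmetric experiments produce, but it cannot release a team from the potential wells constructed here.

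Several questions remain open. We have not estimated the probability of deadlock from random initial conditions, or the smallest team that can deadlock with the parameters of [1]. Theorem 2 does not cover targets concentrated on a curve, and its part (b) is proved only for the complete graph.

## References

[1] M. Epp, F. Molinari, and J. Raisch, "Exploiting over-the-air consensus for collision avoidance and formation control in multi-agent systems," arXiv:2403.14386, 2024.

[2] F. Molinari and J. Raisch, "Efficient consensus-based formation control with discrete-time broadcast updates," in *IEEE Conference on Decision and Control*, pp. 4172–4177, 2019.

[3] M. Epp, F. Molinari, and J. Raisch, "Over-the-air consensus-based formation control of heterogeneous agents: Communication-rate and geometry-aware convergence guarantees," arXiv:2603.10245, 2026.

[4] O. Khatib, "Real-time obstacle avoidance for manipulators and mobile robots," *International Journal of Robotics Research*, vol. 5, no. 1, pp. 90–98, 1986.

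[5] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Advances in Applied Mathematics*, vol. 11, no. 4, pp. 412–442, 1990.

[6] C. S. Karagöz, H. I. Bozma, and D. E. Koditschek, "Coordinated navigation of multiple independent disk-shaped robots," *IEEE Transactions on Robotics*, vol. 30, no. 6, pp. 1289–1304, 2014.

[7] J. Grover, C. Liu, and K. Sycara, "The before, during, and after of multi-robot deadlock," arXiv:2206.01781, 2022.

[8] R. S. Farr and Y. Mao, "Fractal space frames and metamaterials for high mechanical efficiency," *EPL*, vol. 84, 14001, 2008.

[9] R. Connelly and W. Whiteley, "Second-order rigidity and prestress stability for tensegrity frameworks," *SIAM Journal on Discrete Mathematics*, vol. 9, no. 3, pp. 453–491, 1996.

[10] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, vol. 18, no. 2, pp. 698–712, 1990.

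[11] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM Journal on Optimization*, vol. 17, no. 4, pp. 1205–1223, 2007.

[12] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[13] R. W. Floyd and L. Steinberg, "An adaptive algorithm for spatial greyscale," *Proceedings of the Society for Information Display*, vol. 17, no. 2, pp. 75–77, 1976.
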